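# A lower bound on the number of back-solves of deterministic interior-point methods for linear and symmetric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many Newton systems must be solved in symmetric optimization. Fix a Euclidean Jordan algebra of rank $r$ and dimension $n$, and consider problems with $m$ equality constraints and a known central starting point. Suppose that a deterministic method accesses the constraint operator only through back-solves, with arbitrary positive definite scalings and right-hand sides. We prove that it needs, in the worst case, $\Omega(\min\{m,n-m,r,\sqrt r\log\varepsilon^{-1}\})-1$ back-solves to estimate the optimal value within a fraction $\varepsilon\le10^{-3}$ of the initial duality gap. No central path, neighborhood or step rule is imposed. The order is optimal for linear optimization, and for every symmetric cone when $\log\varepsilon^{-1}\le\sqrt r$. For even $r\ge32$, we also give one explicit problem that is hard for all methods that generate their data by Jordan-algebraic operations. They need $\Omega(\min\{r,\sqrt r\log\varepsilon^{-1}\})$ rounds, even with unlimited parallel solves and exact leverage scores. Unrestricted randomized methods are not covered.

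**MSC:** 90C05; 90C25; 90C51; 90C60

**Keywords:** symmetric optimization; interior-point method; arc-search; back-solve; lower complexity bound

## 1 Introduction

This paper asks whether a better use of Newton systems can improve the complexity $\mathcal O(\sqrt r\log\varepsilon^{-1})$ of interior-point methods (IPMs) for symmetric optimization (SO). Here $r$ is the rank of the underlying Euclidean Jordan algebra (EJA). In linear optimization (LO), it is the number of variables. The bound is attained from a central starting point with the Nesterov-Todd (NT) direction [2, 3].

Many methods spend additional back-solves to obtain longer steps. Examples are the Mizuno-Todd-Ye (MTY) and Mehrotra predictor-corrector methods [4, 5], and the arc-search methods initiated by Y. Yang [6, 7]. Our starting point is the infeasible arc-search method of X. Yang and Zhang [1], which takes $\mathcal O(r\log\varepsilon^{-1})$ iterations of at most three back-solves each. Their reason for using an arc was to lower the iteration complexity. We determine a limit on what any such device can achieve.

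The known lower bounds restrict the way in which a method moves. Todd and Ye [8] obtained $\Omega(r^{1/3})$ iterations for a class of long-step methods. Redundant Klee-Minty cubes give nearly $\sqrt r$ iterations for methods that follow the central path closely [9], including the MTY method [10]. Nesterov and Todd [11] showed that the order $\sqrt r\log\varepsilon^{-1}$ is optimal for primal-dual steps confined to Dikin ellipsoids. The tropical constructions [12, 13] exclude strongly polynomial path following. Lower bounds without such restrictions are known for matrix-vector products [14–16], but a back-solve is a much stronger operation. We know of no published bound of order $\sqrt r\log\varepsilon^{-1}$ for arbitrary back-solves.

We prove two results. Theorem 4.5 concerns all deterministic methods that see the constraint operator only through back-solves. For LO with $m$ constraints, a known central point and $\varepsilon\le10^{-3}$, it shows that the optimal number of back-solves has order
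$$\min\{m,\ r-m,\ \sqrt r\log\varepsilon^{-1}\}.$$
The lower bound extends to every symmetric cone, where it is sharp at least for $\log\varepsilon^{-1}\le\sqrt r$. It also shows that the randomized $\tilde{\mathcal O}(\sqrt m\log\varepsilon^{-1})$ bound of Lee and Sidford [17] has no deterministic counterpart in this model. Theorem 4.9 concerns methods whose scalings and right-hand sides lie in the algebra generated by their earlier directions. It gives, for even $r\ge 32$, a single problem that is hard for all of them.

The first proof uses a resisting oracle in the sense of Nemirovski and Yudin [18], together with Minty's use of the Cayley transform [19] and a Fourier-Motzkin type elimination. Its main point is that every Newton system admits an answer that can be eliminated at the cost of four coordinates and a factor $1+\mathcal O(r^{-1/2})$ in the size of the solutions. The second proof is modeled on Nesterov's chain for first-order methods [20]. Invariant subalgebras were used for dimension reduction in [21].

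Section 2 recalls the facts on EJAs that we need. Section 3 defines the model and the resisting procedure. Section 4 proves the bounds, and Section 5 states what remains open.

## 2 Euclidean Jordan algebra

The following facts can be found in [3, 22]. Let $\mathcal J$ be an EJA of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and write $\|\cdot\|$ for the associated norm. For $u\in\mathcal J$ and $x\in\mathcal K$,
$$|\operatorname{tr}u|\le\sqrt r\,\|u\|,\qquad u+\|u\|e\in\mathcal K,\qquad \|x\|\le\operatorname{tr}x. \tag{1}$$

A Jordan frame $c_1,\dots,c_r$ is orthonormal and sums to $e$. We have $\langle x,c_i\rangle\ge0$ for $x\in\mathcal K$, and $\sum\xi_ic_i\in\mathcal K$ if and only if $\xi\ge0$. A subalgebra that contains $e$ and $x$ contains every spectral function of $x$.

Let $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. Both operators are positive definite for $x\in\operatorname{int}\mathcal K$, and $Q_{Q_aw}=Q_aQ_wQ_a$. If $w=\sum w_ic_i$, then $Q_wc_i=w_i^2c_i$. The operators $Q_a$ with $a=\sum\pm c_i$ are orthogonal. By the Peirce decomposition, their common fixed space is the span of the frame.

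In coordinate spaces, $e_i$ denotes a unit vector and $\mathbf 1$ the all-ones vector.

## 3 Preliminary discussions and the resisting procedure

### 3.1 SO problem and back-solves

We consider the pair
$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\},$$
where $A:\mathcal J\to\mathbb R^m$, $1\le m<n$, and
$$AA^*=I,\qquad b=Ae,\qquad c=e. \tag{2}$$
Thus $(e,0,e)$ is a central point with duality gap $r$. Every SO problem with a known central point takes this form after scaling and orthonormalizing the constraints. A lower bound for this class also holds for any larger class.

Let $\mathcal L=\ker A$, and let $\operatorname{val}$ be the optimal value. For $x\in e+\mathcal L$ and $s\in e+\mathcal L^\perp$,
$$\langle x,s\rangle=\operatorname{tr}x+\operatorname{tr}s-r. \tag{3}$$
Hence feasible points satisfy $r-\operatorname{tr}s\le\operatorname{val}\le\operatorname{tr}x$.

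Call a linear operator $W$ *positive* if $\langle z,Wz\rangle>0$ for all $z\ne0$. It need not be self-adjoint. A *back-solve* takes a positive $W$ and any $r_p,r_d,r_c$, and returns the unique solution of
$$A\Delta x=r_p,\qquad A^*\Delta y+\Delta s=r_d,\qquad \Delta x+W\Delta s=r_c. \tag{4}$$
The systems of [1], and those of the whole commutative class [3], have this form with $W=Q_p^{-1}L_{\tilde s}^{-1}L_{\tilde x}Q_p^{-1}$, where $\tilde x=Q_px$ and $\tilde s=Q_p^{-1}s$. So do the Newton systems of any barrier for $\mathcal K$. Products with $A$ and $A^*$ are special cases. Indeed, for $W=I$, the right-hand side $(y,0,0)$ gives $\Delta x=A^*y$, and $(0,v,0)$ gives $\Delta y=Av$ and $\Delta s=v-A^*Av$.

A *deterministic method* knows $\mathcal J$, $m$, $b$ and $\varepsilon$. It chooses each back-solve as an arbitrary function of the earlier answers and has no other access to $A$. All other computation is free. Let $N(\mathcal J,m,\varepsilon)$ be the least worst-case number of back-solves with which such a method finds $\operatorname{val}$ within $\varepsilon r$ for all problems (2).

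To include infeasible methods, call $(x,y,s)$ an *$\varepsilon$-solution* if
$$x,s\in\mathcal K,\qquad \|Ax-b\|\le\varepsilon,\qquad \|A^*y+s-c\|\le\varepsilon,\qquad \langle x,s\rangle\le\varepsilon r .$$

**Lemma 3.1** *Let $(x,y,s)$ be an $\varepsilon$-solution with $\varepsilon\le1/5$. Let $x'$ and $s'$ be the projections of $x$ onto $e+\mathcal L$ and of $s$ onto $e+\mathcal L^\perp$. Then $\hat x=(x'+\varepsilon e)/(1+\varepsilon)$ and $\hat s=(s'+\varepsilon e)/(1+\varepsilon)$ are feasible, and*
$$\langle\hat x,\hat s\rangle\le9\varepsilon r,\qquad |\operatorname{tr}x-\operatorname{val}|\le7\varepsilon r .$$

*Proof* The vectors $x-x'$ and $s-s'$ are orthogonal and have norm at most $\varepsilon$. By (1), the points $\hat x,\hat s$ are feasible, with $\operatorname{tr}\hat x\le\operatorname{tr}x+2\varepsilon r$ and $\operatorname{tr}\hat s\le\operatorname{tr}s+2\varepsilon r$. Applying (3) to $(x',s')$ gives
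$$\operatorname{tr}(x+s)-2\varepsilon\sqrt r-r\le\langle x',s'\rangle\le\varepsilon r+\varepsilon\operatorname{tr}(x+s).$$
Therefore $\operatorname{tr}(x+s)\le(1+5\varepsilon)r$. Both claims now follow from (3) and $r-\operatorname{tr}\hat s\le\operatorname{val}\le\operatorname{tr}\hat x$. □

### 3.2 Foundation of the resisting procedure

A *query* on a Euclidean space $E$ is a pair $(W,v)$ with $W$ positive and $v\in E$. The *answer* of a subspace $\mathcal L\subseteq E$ is the pair
$$(p,q)\in\mathcal L\times\mathcal L^\perp\quad\text{with}\quad p+Wq=v .$$
It exists and is unique, because $p+Wq=0$ implies $\langle q,Wq\rangle=0$. A *strategy* is a deterministic rule for choosing queries from earlier answers. We first replace back-solves by queries.

**Lemma 3.2** *Fix a subspace $Z\subseteq\mathcal J$ with $2T\le\dim Z\le m$, and a method that uses at most $T-1$ back-solves. There is a strategy with $T$ queries with the following property. If two subspaces of $Z^\perp$ of dimension $n-m$ give it the same answers, then they are the kernels of two problems (2) on which the method gives the same output.*

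*Proof* We simulate the method while constructing a linear isometry $B$ from a subspace $Y\subseteq\mathbb R^m$ into $\mathcal L^\perp$. Initially $Y=\{0\}$. We use two extensions.

(i) For a known $q\in\mathcal L^\perp\setminus BY$, map a unit vector of $Y^\perp$ to the normalized component of $q$ orthogonal to $BY$.

(ii) For $y\notin Y$, map the normalized component of $y$ orthogonal to $Y$ to a unit vector of $Z\cap(BY)^\perp$.

First query $(I,e)$, obtaining $(p,q)$. Apply (i) to $q$ if necessary, and give $b=B^{-1}q$ to the method. When the method requests (4), apply (ii) to $r_p$ if necessary, and query $(W,\ r_c-Br_p-Wr_d)$. For the answer $(p,q)$, apply (i) to $q$ if necessary, and return
$$\Delta x=Br_p+p,\qquad\Delta y=-B^{-1}q,\qquad\Delta s=r_d+q .$$
Since $\dim Y\le2T-1$ throughout, all extensions are possible. We make them by a fixed rule, and add dummy queries if the method stops early.

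For either subspace $\mathcal L$, extend the final $B$ to an isometry $A^*$ of $\mathbb R^m$ onto $\mathcal L^\perp$. Then $Ae=b$, and all returned triples solve (4). The method therefore sees the same data in both cases. □

The next lemma passes a query to a smaller space.

**Lemma 3.3** *Let $U\subseteq E$ be a subspace, and let $X:E'\to E$ be linear and injective, with $U\cap XE'=\{0\}$. For every query on $E$ there is a query on $E'$ whose answer for any $\mathcal L'\subseteq E'$ determines the original answer for $\mathcal L=U+X\mathcal L'$. Neither the new query nor the conversion of its answer depends on $\mathcal L'$.*

*Proof* Put $V=(U+XE')^\perp$, and choose $S:E'\to E$ with $S^*X=I$ and $S^*U=\{0\}$. Then
$$V+S\mathcal L'^\perp\subseteq\mathcal L^\perp. \tag{5}$$
Given $(W,v)$ and $q'\in E'$, consider
$$(u+Xp')+W(w+Sq')=v,\qquad (u,p',w)\in U\times E'\times V. \tag{6}$$
This is the query $(W,v-WSq')$ for the subspace $V^\perp$. It has a unique solution, which is linear in $(v,q')$. Write $p'=v'-W'q'$, where $v'$ is linear in $v$.

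For $v=0$ and $q'\neq0$, the vector $q=w+Sq'$ is nonzero, since $X^*q=q'$. Moreover,
$$\langle q',W'q'\rangle=-\langle q',p'\rangle=-\langle q,u+Xp'\rangle=\langle q,Wq\rangle>0 .$$
Thus $(W',v')$ is a query. If $(p',q')$ is its answer for $\mathcal L'$, then (5) and (6) show that $(u+Xp',w+Sq')$ is the answer of $\mathcal L$ to $(W,v)$. □

### 3.3 Framework of the resisting procedure

The following procedure answers a strategy without fixing the subspace in advance. Each round removes four coordinates, called pivots. The coordinate $0$ is never removed. A vector $g^k$ records the cost of extending a nonnegative vector to the removed coordinates.

**Algorithm 1** Let $D\ge10^5$ and $T\le D/8$. Let a strategy on $\mathbb R^{F_0}$ be given, where $F_0=\{0,\dots,D-1\}$. Set $g^0=\mathbf 1$, and write
$$G_k=\sum_{i\in F_k}g^k_i+\sqrt D\,g^k_0 .$$
For $k=1,\dots,T$, put $d=|F_{k-1}|$ and perform the following steps.

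**Step 1** Apply Lemma 3.3 with $(U_1,X_1),\dots,(U_{k-1},X_{k-1})$ to convert the $k$th query into a query $(W,v)$ on $\mathbb R^{F_{k-1}}$. If $v=0$, use the answer $(0,0)$, and run the remaining steps on $(I,e_0)$, discarding the answer that they produce.

**Step 2** Choose $\lambda>0$ such that $C=(I+\lambda W)^{-1}(I-\lambda W)$ has trace zero. Set $h=(I+\lambda W)^{-1}v$.

**Step 3** Choose distinct pivots $j_1,j_2,j_3,j_4\in F_{k-1}\setminus\{0\}$ such that $C_{jj}\ge-\frac12$ for $j=j_1,j_2$ and $C_{jj}\le\frac12$ for $j=j_3,j_4$. Require also, for all pivots $i\ne j$, that
$$g^{k-1}_j\le\frac{6G_{k-1}}d,\qquad|h_j|\le\frac{\|h\|}{28},\qquad|C_{ij}|\le\frac1{28}. \tag{7}$$

**Step 4** Set $z=e_{j_1}-e_{j_2}+e_{j_3}-e_{j_4}$. Choose $\tau>0$ such that $\pi=\tau h+Cz$ has norm $2$. Set $\alpha=\pi+z$ and $\beta=\pi-z$. Answer $(W,v)$ by $(\beta/\tau,\lambda\alpha/\tau)$, and convert this answer back to $\mathbb R^{F_0}$.

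**Step 5** Remove the pivots from $F_{k-1}$ to obtain $F_k$. For $i\in F_k$, let $(a_i,b_i)=(j_2,j_3)$ if $\pi_i\ge0$, and $(a_i,b_i)=(j_1,j_4)$ otherwise. Define $X_k,S_k:\mathbb R^{F_k}\to\mathbb R^{F_{k-1}}$, the subspace $U_k$ and the vector $g^k$ by
$$X_ke_i=e_i+\frac{|\pi_i|}{|\alpha_{a_i}|}e_{a_i},\qquad S_ke_i=e_i+\frac{|\pi_i|}{|\beta_{b_i}|}e_{b_i},$$
$$U_k=\operatorname{span}\{\beta,\ \alpha_{j_1}e_{j_2}-\alpha_{j_2}e_{j_1}\},\qquad g_i^k=g_i^{k-1}+\frac{24G_{k-1}}d|\pi_i| .$$

## 4 Complexity analysis

### 4.1 Technical results

The first two lemmas concern round $k$, assuming that the earlier rounds have been completed.

**Lemma 4.1** *The choices in Steps 2–4 are possible. Moreover, $\beta+\lambda W\alpha=\tau v$, $\langle\alpha,\beta\rangle=0$, and*
$$\alpha_{j_1}\ge\tfrac14,\qquad\alpha_{j_2}\le-\tfrac14,\qquad\beta_{j_3}\le-\tfrac14,\qquad\beta_{j_4}\ge\tfrac14. \tag{8}$$

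*Proof* The trace of $C=2(I+\lambda W)^{-1}-I$ is continuous in $\lambda$. It tends to $d$ as $\lambda\to0$ and to $-d$ as $\lambda\to\infty$, so Step 2 is possible. For $u\ne0$,
$$\|(I+\lambda W)u\|^2-\|(I-\lambda W)u\|^2=4\lambda\langle u,Wu\rangle>0 .$$
Hence the operator norm of $C$ is less than $1$.

The diagonal entries of $C$ lie in $[-1,1]$ and sum to zero. Thus at least $d/3$ of them are at least $-1/2$, and at least $d/3$ are at most $1/2$. Fewer than $d/6$ indices violate the first condition in (7), and at most $28^2=784$ violate the second. Every row and column of $C$ has norm at most $1$, so a chosen pivot excludes at most $1569$ indices, including itself. Since $d\ge D/2\ge50000$, each pivot has at least
$$d/6-1-784-3\cdot1569>0$$
candidates.

Since $\|Cz\|<\|z\|=2$ and $h\ne0$, a suitable $\tau$ exists. We have
$$\beta+\lambda W\alpha=(I+\lambda W)\pi-(I-\lambda W)z=\tau v,\qquad\langle\alpha,\beta\rangle=\|\pi\|^2-\|z\|^2=0 .$$
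Finally, $\|\tau h\|\le4$. By (7), every pivot $j$ satisfies
$$|\pi_j-C_{jj}z_j|\le\tfrac4{28}+\tfrac3{28}=\tfrac14 .$$
So $\alpha_j$ is within $1/4$ of $(1+C_{jj})z_j$, and $\beta_j$ is within $1/4$ of $-(1-C_{jj})z_j$. This gives (8). □

**Lemma 4.2** *The map $X_k$ is injective, its range meets $U_k$ only in $0$, and $\dim U_k=2$. For every subspace $M\subseteq\mathbb R^{F_k}$, the pair in Step 4 is the answer of $U_k+X_kM$ to $(W,v)$.*

*Proof* The maps $X_k$ and $S_k$ use disjoint pivots, so $S_k^*X_k=I$. For $i\in F_k$ we have $\alpha_i=\beta_i=\pi_i$. By (8) and the choice of $(a_i,b_i)$,
$$X_k^*\alpha=0,\qquad S_k^*\beta=0 .$$
The second generator of $U_k$ is nonzero, is supported on $\{j_1,j_2\}$, and is orthogonal to $\alpha$. In particular, $S_k^*U_k=\{0\}$. Together with $\beta_{j_3}\ne0$, this proves the first sentence.

Using also $\langle\alpha,\beta\rangle=0$, we see that $U_k+X_kM$ contains $\beta$ and is orthogonal to $\alpha$. The second sentence now follows from Lemma 4.1. □

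**Lemma 4.3** *We have $g^T_0\le\Gamma\sqrt D$, where $\Gamma=2\exp(192T/\sqrt D)$.*

*Proof* Since $\|\pi\|=2$, we have $\sum_i|\pi_i|+\sqrt D|\pi_0|\le4\sqrt D$. Hence
$$G_k\le\Big(1+\frac{96\sqrt D}d\Big)G_{k-1}\le\Big(1+\frac{192}{\sqrt D}\Big)G_{k-1}.$$
It remains to use $G_0\le2D$ and $g_0^T\le G_T/\sqrt D$. □

We conclude that $T$ queries cannot decide between the two alternatives of Farkas' lemma, even when the certificate has size at most $\Gamma\sqrt D$.

**Proposition 4.4** *Let $D\ge10^5$, $T\le D/8$ and $2T+1\le\ell\le D-2T-1$ be integers. For every strategy with $T$ queries on $\mathbb R^D$, there are $\ell$-dimensional subspaces $M_+$ and $M_-$ that give it the same answers, and nonnegative vectors $\xi^+\in M_+$ and $\eta\in M_-^\perp$, such that*
$$\xi_0^+=\eta_0=1,\qquad\langle\mathbf 1,\xi^+\rangle\le\Gamma\sqrt D,\qquad\langle\mathbf 1,\eta\rangle\le\Gamma\sqrt D .$$

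*Proof* Run Algorithm 1. Choose a coordinate subspace $M_T\subseteq\mathbb R^{F_T}$ of dimension $\ell-2T$, and put $M_{k-1}=U_k+X_kM_k$. By Lemmas 3.3 and 4.2, the subspace $M_0$ has dimension $\ell$ and gives exactly the answers of the algorithm.

Let $M_+$ be the subspace $M_0$ obtained from a choice with $e_0\in M_T$. Let $M_-$ be obtained from a choice with $e_0\perp M_T$. Put
$$\xi^+=X_1\cdots X_Te_0,\qquad\eta=S_1\cdots S_Te_0 .$$
Then $\xi^+\in M_+$, and $\eta\in M_-^\perp$ by (5). The matrices $X_k$ and $S_k$ are nonnegative and preserve the coordinate $0$. By (7) and (8), we have $X_k^*g^{k-1}\le g^k$ and $S_k^*g^{k-1}\le g^k$ entrywise. Both coordinate sums are therefore at most $g_0^T$, and Lemma 4.3 applies. □

### 4.2 The lower bound for deterministic methods

**Theorem 4.5** *Let $\mathcal J$ be any EJA of rank $r$ and dimension $n$. Let $1\le m<n$ and $0<\varepsilon\le10^{-3}$. There is an absolute constant $C_0$ such that*
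$$\left\lfloor\frac{\min\{m,\ n-m,\ r,\ \sqrt r\log\varepsilon^{-1}\}}{2\cdot10^5}\right\rfloor\le N(\mathcal J,m,\varepsilon)\le C_0\min\{m,\ n-m,\ \sqrt r\log\varepsilon^{-1}\}.$$
*The two minima coincide for LO, and for every $\mathcal J$ when $\log\varepsilon^{-1}\le\sqrt r$.*

*Proof* Denote the left-hand side by $T$. We may assume that $T\ge1$. Then $D=\lfloor r/2\rfloor$ satisfies $D\ge10^5$ and $T\le D/8$. Let $\Gamma$ be as in Lemma 4.3, and put $\kappa=\sqrt D/(2\Gamma)$.

*A family of linear problems.* For a subspace $M\subseteq\mathbb R^D$, let $f(M)$ be the minimum of $\langle\mathbf 1,\xi\rangle+\theta+\chi$ over the nonnegative $(\xi,\theta,\chi)\in\mathbb R^{D+2}$ that satisfy
$$\xi-\theta\mathbf 1\in M,\qquad\langle\mathbf 1,\xi\rangle+\theta+\chi=\frac{D+2}2(1+\theta)-\kappa(\xi_0-\theta). \tag{9}$$
The all-ones vector satisfies (9). The direction space of (9) is $\Psi(M\times\mathbb R)$, where
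$$\Psi(w,\theta)=\big(w+\theta\mathbf 1,\ \theta,\ -\tfrac D2\theta-\kappa w_0-\langle\mathbf 1,w\rangle\big).$$
This map is injective and does not depend on $M$.

*Embedding into $\mathcal J$.* Identify $\mathbb R^{D+2}$ with the span of $D+2$ members of a Jordan frame. Complete the remaining members to an orthonormal basis of the orthogonal complement. Let $\zeta$ of these basis vectors span $Z$, and let the others span $Z'$. Put
$$\mathcal L(M)=Z'+\Psi(M\times\mathbb R)\subseteq Z^\perp .$$
If $\dim M=\ell$, this subspace has codimension $D+1-\ell+\zeta$. For $2T+1\le\ell\le D-2T-1$ and $2T\le\zeta\le n-D-2$, that number takes every integer value from $4T+2$ to $n-2T-2$. We choose $\ell$ and $\zeta$ so that it equals $m$.

Let $\zeta_0$ be the number of frame members in $Z$. A problem (2) with kernel $\mathcal L(M)$ has $\operatorname{val}=\zeta_0+f(M)$. Indeed, the frame coordinates of a feasible $x$ are nonnegative, satisfy (9), and equal $1$ on the frame members in $Z$. Conversely, a nonnegative solution of (9) becomes feasible when we add those members to it.

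*Two indistinguishable problems.* Take a method that uses at most $T-1$ back-solves. Apply Lemma 3.2, and then Lemma 3.3 with $U=Z'+\mathbb R\Psi(0,1)$ and $X=\Psi(\cdot,0)$. This gives a strategy with $T$ queries on $\mathbb R^D$. Let $M_\pm$ be the subspaces of Proposition 4.4. The method has the same output on two problems with kernels $\mathcal L(M_+)$ and $\mathcal L(M_-)$.

For $M_-$, every nonnegative solution of (9) satisfies
$$\xi_0\le\langle\eta,\xi\rangle=\theta\langle\eta,\mathbf 1\rangle\le\theta\Gamma\sqrt D .$$
Hence $\kappa\xi_0\le\theta D/2$, and $f(M_-)\ge(D+2)/2$.

For $M_+$, take $\theta=0$ and $\xi=\sqrt D\,\xi^+/(4\Gamma)$. Then $\langle\mathbf 1,\xi\rangle\le D/4$ and $\kappa\xi_0=D/(8\Gamma^2)$, so the value of $\chi$ determined by (9) is nonnegative. Since $D\ge r/4$, we obtain
$$f(M_-)-f(M_+)\ge\frac D{8\Gamma^2}\ge\frac r{128}\exp\Big(-\frac{768T}{\sqrt r}\Big)\ge\frac{r\,\varepsilon^{0.004}}{128}>2\varepsilon r .$$
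The method therefore fails on one of the two problems. This proves the lower bound.

*Upper bounds.* From the central point $(e,0,e)$, the short-step NT method produces a feasible pair with gap at most $\varepsilon r$ after $\mathcal O(\sqrt r\log\varepsilon^{-1})$ systems (4) [2, 3]. Also, $m$ products with $A^*$ determine $A$.

For the bound $n-m$, maintain a known subspace $U\subseteq\mathcal L$, initially $\{0\}$. By strict feasibility, there are complementary points $x\in(e+U)\cap\mathcal K$ and $s\in(e+U^\perp)\cap\mathcal K$, and they can be found without access to $A$. One back-solve gives the projection of $s-e$ onto $\mathcal L$. If it is zero, then $x$ is optimal. Otherwise it is a nonzero vector of $\mathcal L\cap U^\perp$, and we add it to $U$. After $n-m$ additions, $U=\mathcal L$. □

**Remark 1** By Lemma 3.1, finding an $\varepsilon$-solution requires at least $N(\mathcal J,m,7\varepsilon)$ back-solves, from any starting point. Suppose that $m$ and $n-m$ are at least $r/3$, that $\varepsilon\le10^{-4}$, and that $\log\varepsilon^{-1}\le\sqrt r$. For large $r$, a deterministic method with $q$ back-solves per iteration then needs $\Omega(q^{-1}\sqrt r\log\varepsilon^{-1})$ iterations. This holds for every choice of arc, corrector, barrier and neighborhood.

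**Remark 2** For LO with $m=\lfloor\sqrt r\rfloor$ and $\varepsilon=10^{-3}$, the theorem gives $N=\Theta(m)$ as $r\to\infty$. Thus no deterministic method in this model uses only $\sqrt m\,\log^{\mathcal O(1)}(r/\varepsilon)$ back-solves.

### 4.3 An explicit problem for algebraic methods

The hard problems above depend on the method, and every back-solve is counted. For a restricted class of methods, we can fix the problem and count only rounds.

An *algebraic method* starts from $\mathcal A_0=\mathbb Re$. In round $t+1$, it may solve any number of systems
$$\Delta x\in p_0+\mathcal L,\qquad\Delta s\in q_0+\mathcal L^\perp,\qquad\Delta x+Q_w\Delta s=v, \tag{10}$$
with $p_0,q_0,v\in\mathcal A_t$ and $w\in\mathcal A_t\cap\operatorname{int}\mathcal K$. At any such $w$, it may also evaluate the gradient of
$$H(w)=\log\det(AQ_wA^*).$$
In LO, this gradient gives the exact leverage scores, on which the weights of [17] are based. The subalgebra $\mathcal A_{t+1}$ is generated by $\mathcal A_t$ and all these results. After $T$ rounds, the output $x,s$ must lie in $\mathcal A_T$. Within these rules, the choices may be random and may even use full knowledge of $A$.

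For example, the algorithm of [1], started at multiples of $e$, is algebraic with three rounds per iteration. Its residuals correspond to $p_0=x-e$ and $q_0=s-e$, and its NT scaling point lies in the subalgebra generated by $x$ and $s$.

Let $r=2\rho\ge32$ and $k=\lfloor r/8\rfloor$. For $0\le t\le k$, define in $\mathbb R^\rho$
$$\rho_t=\rho-2t,\qquad f_t=e_{2t+1}+\dots+e_\rho,\qquad E_t=\operatorname{span}\{e_1,\dots,e_{2t},f_t\}.$$
Each $E_t$ is closed under entrywise products. Put $\sigma_0=\mathbf 1/\sqrt\rho$ and, for $1\le t\le k$,
$$d_t=\frac{e_{2t-1}-e_{2t}}{\sqrt2},\qquad\sigma_t=\frac{\rho_t(e_{2t-1}+e_{2t})-2f_t}{\sqrt{2\rho_t\rho_{t-1}}}.$$
Then $\sigma_0,d_1,\sigma_1,\dots,d_t,\sigma_t$ is an orthonormal basis of $E_t$. Let
$$M=\operatorname{span}\{\sigma_{t-1}+d_t:1\le t\le k\},$$
so that $\sigma_{t-1}-d_t\in M^\perp$. Fix a Jordan frame of $\mathcal J$, and put $\Phi_\pm\xi=\sum_{i=1}^\rho\xi_i(c_i\pm c_{\rho+i})$. Our problem is (2) with $m=r/2$ and
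$$\mathcal L^\perp=\Phi_+M^\perp+\Phi_-M. \tag{11}$$
The second summand prevents the leverage scores from revealing later coordinates.

**Lemma 4.6** *For problem (11), let $t<k$ and $p_0,q_0,v,w\in\Phi_+E_t$, with $w\in\operatorname{int}\mathcal K$. Then both components of the solution of (10) lie in $\Phi_+E_{t+1}$.*

*Proof* After a shift, we may assume that $p_0=q_0=0$. Write $w=\Phi_+\omega$, and regard $\omega$ also as a diagonal operator. The space $E^+=E_t+\mathbb Rd_{t+1}$ is spanned by the vectors $\sigma_{i-1}\pm d_i$ with $i\le t+1$. Therefore
$$E^+=(M\cap E^+)\oplus(M^\perp\cap E^+). \tag{12}$$
The entries of $\omega$ after position $2t$ are equal, so $\omega E^+=E^+$. Also $Q_w\Phi_+=\Phi_+\omega^2$. We can thus solve the query $(\omega^2,\Phi_+^{-1}v)$ within $E^+$ for the subspace $M\cap E^+$. Applying $\Phi_+$ gives the unique solution of (10). Finally, $E^+\subseteq E_{t+1}$. □

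**Lemma 4.7** *Under the same assumptions, $\nabla H(w)\in\Phi_+E_{t+1}$.*

*Proof* For $a=\sum\pm c_i$, we have $AQ_a=A$. Hence $H\circ Q_a=H$, while $Q_aw=w$. So the gradient is fixed by all these operators and lies in the span of the frame.

Let $P_V$ denote the orthogonal projector onto $V$. Differentiation shows that the $i$th coordinate of the gradient is $2/w_i$ times the $i$th diagonal entry of the projector onto $Q_w^{1/2}\mathcal L^\perp$. This subspace equals $\Phi_+(\omega M^\perp)+\Phi_-(\omega M)$. Therefore
$$\nabla H(w)=\Phi_+\big(\omega^{-1}\operatorname{diag}(P_{\omega M^\perp}+P_{\omega M})\big).$$

By (12), both $M$ and $M^\perp$ split along $E^+$ and $(E^+)^\perp$. On the latter space, $\omega$ acts as a scalar. Consequently, the symmetric matrix $P_{\omega M^\perp}+P_{\omega M}-I$ vanishes on $(E^+)^\perp$. By the spectral theorem, its diagonal is a linear combination of entrywise squares of vectors in $E^+$. It therefore lies in $E_{t+1}$, which proves the claim. □

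**Lemma 4.8** *Let $T<k$. If $x,s\in\Phi_+E_T$ are feasible for problem (11), then*
$$\langle x,s\rangle\ge r\left(\frac{\sqrt r-\sqrt8}{\sqrt r+\sqrt8}\right)^T\ge r\exp(-8T/\sqrt r).$$

*Proof* Let $\Phi_+\xi$ be either $x$ or $s$. Then $\xi\ge0$, and $\xi-\mathbf 1$ lies in $M$ or in $M^\perp$. Define
$$\varphi_t=\frac{\langle\xi,f_t\rangle}{\sqrt{\rho_t}},\qquad\psi_t=\frac{\xi_{2t-1}+\xi_{2t}}{\sqrt2},\qquad\delta_t=\langle\xi-\mathbf 1,\sigma_t\rangle .$$
In both cases, $|\delta_{t-1}|=|\langle\xi,d_t\rangle|\le\psi_t$ for $1\le t\le k$. Since $\xi\in E_T$, we have $\delta_T=0$. Also $\delta_0=\varphi_0-\sqrt\rho$.

For $1\le t\le T$, let $\gamma_t$ be the acute angle with $\sin\gamma_t=\sqrt{2/\rho_{t-1}}\le\sqrt{8/r}$. By the definitions,
$$\varphi_{t-1}=\psi_t\sin\gamma_t+\varphi_t\cos\gamma_t,\qquad\delta_t=\psi_t\cos\gamma_t-\varphi_t\sin\gamma_t .$$
Put $\nu_t=\sqrt{(1-\sin\gamma_t)/(1+\sin\gamma_t)}$. The two identities become
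$$\varphi_{t-1}-\psi_t=\nu_t(\varphi_t-\delta_t),\qquad\varphi_{t-1}+\psi_t=\nu_t^{-1}(\varphi_t+\delta_t).$$
It follows that
$$\varphi_{t-1}-|\delta_{t-1}|\ge\nu_t(\varphi_t-|\delta_t|),\qquad\varphi_{t-1}+|\delta_{t-1}|\le\nu_t^{-1}(\varphi_t+|\delta_t|).$$
Let $\Lambda=\nu_1\cdots\nu_T$. Iterating both inequalities and using $\delta_T=0$, we get
$$2\varphi_0-\sqrt\rho\ge\varphi_0-|\delta_0|\ge\Lambda\varphi_T\ge\Lambda^2(\varphi_0+|\delta_0|)\ge\Lambda^2\sqrt\rho .$$
Thus $\operatorname{tr}(\Phi_+\xi)=2\sqrt\rho\,\varphi_0\ge r(1+\Lambda^2)/2$. By (3), $\langle x,s\rangle\ge r\Lambda^2$, which gives the first inequality. The second follows from $\log\frac{1+u}{1-u}\le\frac83u$ for $0\le u\le\frac12$. □

**Theorem 4.9** *Let $\mathcal J$ have even rank $r\ge32$, and let $0<\varepsilon\le1/9$. If an algebraic method outputs an $\varepsilon$-solution of problem (11) after $T$ rounds, then*
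$$T+1\ge\min\Big\{\Big\lfloor\frac r8\Big\rfloor,\ \frac{\sqrt r}8\log\frac1{9\varepsilon}\Big\}.$$

*Proof* We may assume that $T+1<k$. Each $\Phi_+E_t$ is a subalgebra, so Lemmas 4.6 and 4.7 give $\mathcal A_T\subseteq\Phi_+E_T$ by induction. The projections in Lemma 3.1 are obtained from systems (10) with $w=e$. Hence the feasible points $\hat x,\hat s$ lie in $\Phi_+E_{T+1}$. Lemmas 3.1 and 4.8 now give
$$9\varepsilon r\ge\langle\hat x,\hat s\rangle\ge r\exp\big(-8(T+1)/\sqrt r\big),$$
which is the assertion. □

## 5 Conclusion

We have determined the order of the deterministic back-solve complexity of LO with a known central point, for all dimensions and all $\varepsilon\le10^{-3}$. The same characterization holds on every symmetric cone when $\log\varepsilon^{-1}\le\sqrt r$. In this range, no choice of arcs, correctors or barriers lowers the worst-case order $\sqrt r\log\varepsilon^{-1}$ of the number of back-solves of a deterministic method. For algebraic methods and even rank $r\ge32$, one explicit problem forces this order of rounds.

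These results count linear systems and do not bound arithmetic cost. They do not apply to methods that exploit the entries of $A$ in other ways. Two questions remain open here. One is the complexity of unrestricted randomized methods. The other is the exact order for cones with $n\gg r$ when $\log\varepsilon^{-1}\gg\sqrt r$.

## References

1. Yang, X, Zhang, Y: A Mizuno-Todd-Ye predictor-corrector infeasible-interior-point method for symmetric optimization with the arc-search strategy. J. Inequal. Appl. (2017)
2. Nesterov, Y, Todd, MJ: Primal-dual interior-point methods for self-scaled cones. SIAM J. Optim. **8**, 324-364 (1998)
3. Schmieta, SH, Alizadeh, F: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. **96**, 409-438 (2003)
4. Mizuno, S, Todd, MJ, Ye, Y: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964-981 (1993)
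5. Mehrotra, S: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575-601 (1992)
6. Yang, Y: A polynomial arc-search interior-point algorithm for linear programming. J. Optim. Theory Appl. **158**, 859-873 (2013)
7. Yamashita, M, Yang, Y: A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding. arXiv:2609.34275 (2026)
8. Todd, MJ, Ye, Y: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233-252 (1996)
9. Deza, A, Nematollahi, E, Terlaky, T: How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1-14 (2008)
10. Mut, M, Terlaky, T: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Technical report, Lehigh University (2014)
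11. Nesterov, Y, Todd, MJ: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333-361 (2002)
12. Allamigeon, X, Benchimol, P, Gaubert, S, Joswig, M: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140-178 (2018)
13. Allamigeon, X, Gaubert, S, Vandame, N: No self-concordant barrier interior point method is strongly polynomial. In: Proceedings of STOC (2022)
14. Kornowski, G, Shamir, O: The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In: Proceedings of COLT (2025)
15. Dereziński, M, Epperly, EN, Meyer, RA: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
16. Diakonikolas, J, Kornowski, G: Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805 (2026)
17. Lee, YT, Sidford, A: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)
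18. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
20. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
21. Permenter, F, Parrilo, PA: Dimension reduction for semidefinite programs via Jordan algebras. Math. Program. **181**, 51-84 (2020)
22. Faraut, J, Korányi, A: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
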